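# The Price of FP-trees in Subgroup Discovery with Mean-based Interestingness Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** For the mean-based interestingness measures with size parameter $0<a<1$, the tight optimistic estimate of a subgroup is obtained by ordering its target values. FP-trees do not retain this order, so algorithms that use them prune with looser bounds in closed form. We ask how much of this loss is unavoidable. We consider deterministic node summaries that depend only on the multiset of target values, and measure the worst-case ratio to the tight estimate on subgroups of at most $n$ instances. The known closed-form bounds have ratio $n^{\min(a,1-a)}$. We show that the best ratio with $k=n^{o(1)}$ continuous real fields per node is governed by $\lambda=(\ln n)/k$. It is $(1+o(1))(1-a)\lambda^a$ if $\lambda\to\infty$, and $1+(1+o(1))\,a(1-a)\lambda^2/8$ if $\lambda\to0$. Explicit additive fields attain both values, and no other merge operation does asymptotically better. We also show that, with arbitrary encodings and deviations from the mean between $2^{-n}$ and $2^n$, every fixed ratio above one takes $\Theta(\log^2 n)$ bits per node. We determine the leading constant asymptotically as the ratio tends to one or to infinity. The lower bounds rest on necklace splitting.

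**Keywords** subgroup discovery · numerical data · optimistic estimates · FP-trees · mergeable summaries · lower bounds

## 1 Introduction

Subgroup discovery searches for interpretable descriptions of those parts of a dataset in which a target attribute behaves unusually. Exhaustive algorithms owe their speed to two techniques. Compressed data structures such as FP-trees make each candidate cheap to evaluate, and optimistic estimates remove candidates from the search.

For numerical targets, Lemmerich, Atzmueller and Puppe (2016) found that the two techniques conflict. Their *ordering-based bounds* are tight, but cannot be computed in an FP-tree. Their FP-tree algorithm *SD-Map\** therefore uses *bounds in closed form*, which need only a few fields per node. The difference can be large. On the *ailerons* dataset with the mean test, they report 912,256 candidate evaluations with closed-form bounds and 4,384 with ordering-based bounds. It is not clear whether such a loss is caused by the data structure or by the choice of fields. This suggests a question: *how close to the ordering-based bound can an FP-tree get with a given amount of information per node?*

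In this paper, we study this question for the generic mean-based measures. We call the worst-case ratio between an estimate and the ordering-based bound its *slack*. We construct new bounds in closed form and prove lower bounds that hold for every merge operation. For $k=n^{o(1)}$ continuous fields, the two agree in order throughout, and in the leading constant when $k$ is much smaller or much larger than $\ln n$. We obtain corresponding results for the number of bits, where no continuity is assumed. For the mean test on up to a million instances, the existing closed-form bounds have slack 1000. One additive field reduces it to less than 2.12, and sixteen reduce it to less than 1.09.

Our results concern the worst case, and we report no runtime experiments. We consider deterministic summaries that depend only on the multiset of target values. Randomized summaries, and summaries that depend on the order of merging, are not covered.

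The paper is organized as follows. Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the new estimates, and Section 5 proves the lower bounds. Section 6 combines both into the main results, Theorems 6 and 7. Section 7 concludes.

## 2 Related Work

Optimistic estimates for subgroup discovery go back to Wrobel (1997), and tight estimates to Grosskreutz et al. (2008). Morishita and Sese (2000) obtained bounds for convex measures from sorted target values. Lemmerich et al. (2016) extended this approach and gave the closed-form bounds that are our starting point. Tight estimates have since been found for dispersion-corrected objectives (Boley et al. 2017) and for representative subgroups (Kalofolias et al. 2017). These methods access the individual instances of a subgroup.

Lemmerich et al. (2012) described the statistics that can be stored in FP-trees (Han et al. 2000) in terms of *valuation bases*, and our model follows theirs. Their concern is exact computation. We are not aware of earlier work on the best approximation of a tight estimate in this model.

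Mergeable summaries have been studied widely outside subgroup discovery (Agarwal et al. 2013). A histogram with logarithmically spaced buckets, as in DDSketch (Masson et al. 2019), readily gives slack $1+\varepsilon$ with $O(\varepsilon^{-1}\log n)$ counters. The upper bound of $O(\log^2 n)$ bits for fixed slack is therefore to be expected. Our contributions are the lower bounds and the dependence on the slack, including its constants. The constructions use classical tools:

- the comparison of $\ell_p$ with weak $\ell_p$, whose norm is the ordering-based bound (Bennett and Sharpley 1988);
- the duality between sums of largest values and sums of hinge functions (Rockafellar and Uryasev 2000);
- the quadratic accuracy of polygonal approximations to convex functions (Rote 1992).

Our lower bounds use necklace splitting (Hobby and Rice 1965; Alon 1987). Its two-part case is a standard tool for widths of function classes (Pinkus 1985). Related topological arguments bound the dimension that pooled neural networks need to approximate *all* continuous set functions (Wagstaff et al. 2022; Syed et al. 2026). We instead fix one function and an accuracy, and allow any merge operation.

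For the bit bound, we extract a linear structure from a finite summary. This idea comes from the theory of path-independent stream automata (Ganguly 2007; Li et al. 2014; Kallaugher and Price 2020). Those works use deletions, which FP-trees do not offer. Wang (2024) proved lower bounds for deterministic approximate counting without deletions, in a setting where all counters must be reported. Here only a single number is required.

## 3 Background

This section introduces the notation and formalizes what an FP-tree node can store.

### 3.1 Mean-based Measures and their Optimistic Estimates

A subgroup $P$ with $i_P$ instances and target mean $\mu_P$ has the score $q^a_{mean}(P)=i_P^{\,a}(\mu_P-\mu_\emptyset)$, where $\mu_\emptyset$ is the population mean. For $a=0$ and $a=1$, tight bounds in closed form are known. We therefore fix $0<a<1$ and write
$$b=1-a,\qquad p=1/a,\qquad\text{so that } pb=p-1 .$$
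Constants in asymptotic notation may depend on $a$.

The *excess* of an instance is its target value minus $\mu_\emptyset$. Removing instances with non-positive excess never decreases a positive score. We thus represent a subgroup by the multiset $X$ of its positive excesses and define
$$oe^*(X)=\max_{\emptyset\ne R\subseteq X}\ |R|^{-b}\sum_{x\in R}x,\qquad oe^*(\emptyset)=0 .$$
For non-empty $X$, this is the ordering-based bound. The two closed-form bounds of Lemmerich et al. (2016, Theorems 11 and 12) combine to
$$oe_{cf}(X)=\min\Big(\sum_{x\in X}x,\ \ |X|^a\max X\Big).$$

### 3.2 Schemes for FP-trees

Each node of an FP-tree summarizes a set of instances. Summaries of disjoint sets are merged when subgroups are evaluated and conditional trees are built.

**Definition 1** A *scheme of capacity $n$* consists of a summary $F$, defined on multisets of at most $n$ positive numbers, and a real function $G$, such that

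1. $F(X\uplus Y)$ is determined by $F(X)$ and $F(Y)$ whenever $|X|+|Y|\le n$, and
2. $G(F(X))\ge oe^*(X)$ for all $X$.

Its *slack* is the supremum of $G(F(X))/oe^*(X)$ over non-empty $X$.

A scheme with slack $D$ prunes at threshold $\theta>0$ every subgroup that the ordering-based bound prunes at threshold $\theta/D$. It also satisfies
$$F(X)=F(Y)\ \Longrightarrow\ oe^*(X)\le D\cdot oe^*(Y). \tag{1}$$
A summary that also records instances with non-positive excess can be restricted to subgroups without such instances. Our lower bounds therefore apply to it as well.

**Definition 2** A scheme has *$k$ fields* if $F$ takes values in $\mathbb R^k$ and, for each fixed cardinality, is continuous in the elements of $X$. We write $D_k(n)$ for the infimum of the slacks of such schemes.

A scheme has *$B$ bits* if $F$ takes at most $2^B$ values. In this case we admit only excesses in $[2^{-n},2^n]$. We write $B(n,D)$ for the least number of bits of a scheme with slack at most $D$.

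Counts, sums, moments and maxima are fields in this sense. Some regularity is needed for real fields, because one unrestricted real number can encode a whole multiset. Discontinuous summaries such as histograms fall under the bit model. Neither model restricts $G$ or the merge operation.

## 4 Optimistic Estimates from Additive Statistics

We first write the ordering-based bound as a maximum of infinitely many additive statistics. We then group these statistics into $k$ fields, and finally round them to integers.

### 4.1 A Single Field

For $z>0$, let
$$\psi_z(x)=p\,z^{p-1}(x-bz)_+,\qquad \Psi_X(z)=\sum_{x\in X}\psi_z(x),$$
where $(t)_+=\max(t,0)$. The function $\psi_z$ is the positive part of the tangent to $x^p$ at $z$. For $x\ge0$ and $c>0$,
$$\psi_z(x)\le x^p,\qquad \psi_z(x)\le pz^{p-1}x,\qquad \psi_z(cx)=c^p\psi_{z/c}(x). \tag{2}$$
Where $\psi_z(x)$ is positive, its derivative in $z$ is $p(p-1)z^{p-2}(x-z)$.

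We also use the profile $f(s)=b\,s^{-a}$ for $s>0$. It describes a continuous subgroup in which every initial segment has score 1. Direct integration gives, for $s,t,z>0$,
$$\int_0^s f=s^b,\qquad \int_0^\infty (f-t)_+=a\,(b/t)^{p-1},\qquad \int_0^\infty\psi_z(f)=1. \tag{3}$$

**Lemma 1** *(i) For every $X$, $\ oe^*(X)^p=\max_{z>0}\Psi_X(z)$.*

*(ii) Let $oe^*(X)\le1$ and $|X|\le n$. If $\varphi$ is convex and non-decreasing with $\varphi(0)=0$, then*
$$\sum_{x\in X}\varphi(x)\le\sum_{j=1}^n\varphi\big(j^b-(j-1)^b\big)\le\int_0^n\varphi(f).$$

*Proof* (i) Let $S_R$ be the sum of $R\subseteq X$. Then $\Psi_X(z)$ is the maximum over $R$ of $pz^{p-1}S_R-(p-1)|R|z^p$. For non-empty $R$, this expression is largest at $z=S_R/|R|$, where it equals $(|R|^{-b}S_R)^p$. Exchanging the two maxima proves the claim.

(ii) Pad $X$ with zeros to size $n$. Its $j$ largest elements sum to at most $j^b$. The first inequality is thus the standard inequality for weak majorization (Marshall et al. 2011). The second is Jensen's inequality on each interval $(j-1,j]$. □

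**Theorem 1** *The slack of $oe_{cf}$ is exactly $n^{\min(a,b)}$. By contrast, $\big(\sum_{x\in X}x^{p}\big)^{a}$ is an optimistic estimate that uses one additive field and has slack at most $(1+b^p\ln n)^a$.*

*Proof* We have $\sum_X x\le n^b\,oe^*(X)$ and $\max X\le oe^*(X)$. Both are equalities for $X=\{j^b-(j-1)^b:1\le j\le n\}$. This proves the first claim.

The new estimate is valid by Lemma 1(i) and (2). To bound its slack, scale $X$ so that $oe^*(X)=1$. The first inequality of Lemma 1(ii), followed by Jensen's inequality for the terms $j\ge2$, gives $\sum_X x^p\le1+\int_1^nf^p=1+b^p\ln n$. □

*Example 1* The running example of Lemmerich et al. (2016) has the positive excesses $50$, $25$ and $3$. For $a=1/2$, the ordering-based bound is about $53.0$, and their closed-form bounds are $78$ and about $86.6$. Theorem 1 gives $\sqrt{50^2+25^2+3^2}\approx56.0$.

### 4.2 Several Fields

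Choose $\beta,\gamma\ge0$ with $\tau=\beta+\gamma>0$. For $m\in\mathbb Z$, define the *band* $Z_m=[e^{a\tau m},e^{a(\tau m+\beta)}]$ and
$$\varphi_m(x)=\max_{z\in Z_m}\psi_z(x),\qquad \Phi_m(X)=\sum_{x\in X}\varphi_m(x).$$
Thus $\beta$ controls the width of the bands, and $\gamma$ the gaps between them.

We bridge the gaps by interpolation. Let $\chi$ be the chord of $z^{1-p}$ over $[1,e^{a\gamma}]$. Let $\kappa(\gamma)$ be the maximum of $z^{p-1}\chi(z)$ on this interval, with $\kappa(0)=1$. The error formula for linear interpolation and the identity $p(p-1)a^2=b$ give
$$\kappa(\gamma)=1+b\gamma^2/8+O(\gamma^3)\qquad(\gamma\to0). \tag{4}$$
For $a=1/2$, a direct calculation gives $\kappa(\gamma)=\cosh^2(\gamma/4)$.

**Lemma 2** *For $|X|\le n$ and $z>0$:*

*(i) $oe^*(X)^p\le\kappa(\gamma)\max_m\Phi_m(X)$;*

*(ii) $\sum_{x\in X}\max_{z\le u\le ze^{a\beta}}\psi_u(x)\le(1+b^p\beta)\,oe^*(X)^p$;*

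*(iii) $\sum_{x\in X}\sup_{u\le z}\psi_u(x)\le pz^{p-1}n^b\,oe^*(X)$.*

*Proof* (i) Let $E=\max_m\Phi_m(X)$. On every band, $\Psi_X\le E$. The function $z^{1-p}\Psi_X(z)=p\sum_X(x-bz)_+$ is convex, and it is at most $Ez^{1-p}$ at both ends of each gap. Hence $\Psi_X\le\kappa(\gamma)E$ on the gaps. Now apply Lemma 1(i).

(ii) By (2), we may assume $oe^*(X)=1$. The summand is convex and non-decreasing in $x$, and it equals
$$\psi_z(x)+\int_z^{ze^{a\beta}}p(p-1)u^{p-2}(x-u)_+\,du .$$
By Lemma 1(ii) and (3), the sum is at most $1+\int_z^{ze^{a\beta}}pb^p\,du/u=1+b^p\beta$.

(iii) This follows from (2) and $\sum_X x\le n^b\,oe^*(X)$. □

We assign the bands to the fields cyclically, so that the scale of the target need not be known in advance.

**Theorem 2** *For $i=0,\dots,k-1$, let $F_i(X)=\sum_{x\in X}\sup_{m\equiv i\ (\mathrm{mod}\ k)}\varphi_m(x)$. Then $\big(\kappa(\gamma)\max_iF_i(X)\big)^a$ is an optimistic estimate with $k$ additive fields. Its slack $D$ satisfies*
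$$D^p\le\kappa(\gamma)\Big(1+b^p\beta+pb^{1-p}\big(ne^{\beta-k\tau}\big)^b\Big). \tag{5}$$
*For $\gamma=0$ and $\beta=(\ln n)/k$, it also satisfies*
$$D^p\le b^p(\ln n)/k+2+pb^{1-p}. \tag{6}$$

*Proof* Each summand is a supremum of convex functions bounded by $x^p$, so it is continuous. The estimate is valid by Lemma 2(i).

To bound the slack, put $\zeta=oe^*(X)/b$. All elements of $X$ are at most $b\zeta$, so $\psi_z$ vanishes on $X$ for $z\ge\zeta$. Fix $i$, and let $Z_m$ be the last band of class $i$ that starts below $\zeta$. By Lemma 2(ii), it contributes at most $(1+b^p\beta)\,oe^*(X)^p$ to $F_i(X)$. The earlier bands of this class lie below $\zeta e^{a(\beta-k\tau)}$. By Lemma 2(iii), they contribute together at most $pb^{1-p}(ne^{\beta-k\tau})^b\,oe^*(X)^p$. This proves (5).

For (6), note that $[\zeta n^{-a},\zeta]$ is exactly one period of the cyclic assignment. It meets the union of the bands of class $i$ in at most two intervals, of total logarithmic length $a\beta$. Apply Lemma 2(ii) to each of these intervals, and Lemma 2(iii) with $z=\zeta n^{-a}$. □

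As a function of $z$, $\psi_z(x)$ peaks at $z=x$. The supremum in $F_i$ is therefore attained at $x$ or at one of the two nearest endpoints of bands of class $i$. Inserting an instance, merging two nodes and evaluating the bound each take $O(k)$ elementary operations.

### 4.3 Integer Counters

The statistics $\Phi_m$ need different amounts of precision. This saves half of the bits that $k$ counters of full length would take.

**Theorem 3** *Fix $\beta$, $\gamma$ and $D$ with $D^p>\kappa(\gamma)(1+b^p\beta)$. Then*
$$B(n,D)\le\frac{\ln n\,\log_2n}{2\tau}+O(\log n).$$

*Proof* For a small constant $\delta>0$, define
$$I_m(X)=\sum_{x\in X}\Big\lfloor\frac{\varphi_m(x)}{\delta e^{\tau m}}\Big\rfloor,\qquad E(X)=\max_m\ \delta e^{\tau m}I_m(X).$$
Only elements above $be^{a\tau m}$ have $\varphi_m(x)>0$. By the definition of $oe^*$, there are at most $b^{-p}e^{-\tau m}oe^*(X)^p$ of them. Rounding thus lowers $\Phi_m(X)$ by at most $\delta b^{-p}oe^*(X)^p$. Lemma 2 now gives
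$$c_1\,oe^*(X)^p\le E(X)\le c_2\,oe^*(X)^p,\qquad c_1=\kappa(\gamma)^{-1}-\delta b^{-p},\quad c_2=1+b^p\beta .$$
For small $\delta$, the estimate $(E(X)/c_1)^a$ is valid and has slack at most $D$.

For non-empty $X$, let $\sigma=\sigma(X)=\lceil\ln E(X)/\tau\rceil$. Then $I_m(X)\le e^{\tau(\sigma-m)}/\delta$. Moreover, Lemma 2(iii) gives
$$\delta e^{\tau m}I_m(X)\le p\,e^{b(\tau m+\beta)}n^b\,oe^*(X)=O\big((ne^{\tau(m-\sigma)})^b\big)\,E(X).$$
Hence there is an integer $M=(\ln n)/\tau+O(1)$, independent of $X$, such that the maximum defining $E(X)$ is attained at some $m\ge\sigma-M$.

A node stores $\sigma$ and the counters $I_m$ for $m\ge\sigma-M$. The empty multiset has its own symbol. The counters are additive, and $\sigma(X\uplus Y)\ge\sigma':=\max(\sigma(X),\sigma(Y))$. Two nodes therefore determine $I_m(X\uplus Y)$ for all $m\ge\sigma'-M$. These counters determine $E(X\uplus Y)$, and hence the merged node.

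Finally, $\sigma$ takes $O(n)$ values, and the counters need
$$\sum_{d\le M}\log_2\big(1+\lfloor e^{\tau d}/\delta\rfloor\big)=\frac{\tau M^2}{2\ln2}+O(M)$$
bits. □

## 5 Limits of Optimistic Estimates in FP-trees

The lower bounds share one idea. We divide the profile $f$ into $r$ parts that have the same summary. A scheme cannot distinguish the whole profile from $r$ copies of a single part. If the summary is small, few cuts suffice, so some part contains a long stretch of the profile. Then $r$ copies of that part have a high score.

### 5.1 Balanced Splits

The division is provided by the necklace theorem. Its standard proof for a prime number of parts does not use additivity, see also Avvakumov and Karasev (2023). Both lemmas of this subsection are proved in the appendix.

**Lemma 3** *Let $r$ be prime and $J$ a bounded interval. Let $H$ map the finite unions of subintervals of $J$ to $\mathbb R^k$, continuously with respect to the measure of the symmetric difference. Then $J$ can be cut into at most $(r-1)k+1$ intervals that can be distributed into sets $A_1,\dots,A_r$ with $H(A_1)=\dots=H(A_r)$.*

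**Definition 3** Measurable weights $w_1,\dots,w_r:(s_0,N]\to[0,1]$ with sum 1 form a *$\Delta$-balanced split* if $r\int_{s_0}^Nw_i\,\psi_z(f)\le\Delta$ for all $i$ and all $z>0$. A *run of length $\eta$* is an interval $(s,se^\eta)\subseteq(s_0,N]$ on which one of the weights equals 1.

For $0<\eta\le1$, put $\delta=\tanh(a\eta/2)<1/2$ and
$$\Gamma(\eta)=\frac{4+6p(p-1)\delta^2}{2+(1-2\delta)^{1-p}+(1+2\delta)^{1-p}} .$$
The denominator is $4+4p(p-1)\delta^2+O(\delta^4)$, so
$$\Gamma(\eta)=1+b\eta^2/8+O(\eta^4). \tag{7}$$
The quadratic term is the same as in (4).

**Lemma 4** *Suppose that a $\Delta$-balanced split has a run $(s,se^\eta)$. Then*

*(i) $\Delta\ge r\,b^p(1-e^{-\eta})$;*

*(ii) if $r=2$ and $\eta\le1$, then $\Delta\ge\Gamma(\eta)-p\,(s_0/s)^b$.*

### 5.2 Lower Bounds for Real Fields

**Theorem 4** *Let $k=k(n)\ge1$ and $\lambda=(\ln n)/k$. As $n\to\infty$:*

*(i) $D_k(n)^p\ge(1-o(1))\,b^p\lambda$;*

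*(ii) if $k=n^{o(1)}$ and $\lambda\le1$, then $D_k(n)^p\ge1+\big(b/8-O(\lambda^2)-o(1)\big)\lambda^2$.*

*Proof* Consider a scheme with $k$ fields and slack $D$. Let $r$ be prime and $N=\lfloor n/r\rfloor$. For a finite union of intervals $A\subseteq(0,N]$, let $h_A$ be the non-increasing rearrangement of $f\cdot1_A$. We turn $A$ into a multiset of $N$ positive numbers:
$$X(A)=\Big\{\frac1n+\int_{j-1}^jh_A\ :\ j=1,\dots,N\Big\}.$$
The integral $\int_0^jh_A$ is the largest integral of $f$ over a subset of $A$ of measure at most $j$. By (3), it changes by at most $|A\triangle A'|^b$ when $A$ is replaced by $A'$. So $H(A)=F(X(A))$ is continuous. Lemma 3 yields sets $A_1,\dots,A_r$, made of at most $(r-1)k+1$ intervals in total, whose multisets all have the same summary.

Let $Y=X(A_1)\uplus\dots\uplus X(A_r)$. The sets $A_i$ are disjoint, so any $j$ elements of $Y$ sum to at most $j/n+j^b$. Hence $oe^*(Y)\le1+n^{-b}$. By Definition 1, the union of $r$ copies of $X(A_i)$ has the same summary as $Y$. By (1) and Lemma 1(i),
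$$r\,\Psi_{X(A_i)}(z)\le D^p(1+n^{-b})^p\qquad\text{for all } i,z .$$

Now let $0<s_0<N$. The rearrangement of $f$ on $A_i\cap(s_0,N]$ is at most $f(s_0)$ on $(0,1]$. On $(j,j+1]$, it is at most the $j$-th element of $X(A_i)$. Therefore
$$\int_{A_i\cap(s_0,N]}\psi_z(f)\le f(s_0)^p+\Psi_{X(A_i)}(z).$$
The indicators of the sets $A_i$ thus form a $\Delta$-balanced split of $(s_0,N]$, with
$$\Delta=D^p(1+n^{-b})^p+rb^p/s_0. \tag{8}$$

For (i), take a prime $r$ between $\ln^2n$ and $2\ln^2n$, and $s_0=\ln^3n$. Since $D\ge1$, (8) gives $\Delta\le(1+o(1))D^p$. There are at most $rk$ intervals, so there is a run of length $\eta=\ln(N/s_0)/(rk)=o(1)$. Lemma 4(i) gives $\Delta\ge(1-o(1))b^p\lambda$.

For (ii), take $r=2$, $s_0=k^3$ and $s_1=s_0k^{3/b}$. Here $k\to\infty$ and $s_1=n^{o(1)}$. The interval $(s_1,N]$ contains a run of length $\eta=\ln(N/s_1)/(k+1)=(1-o(1))\lambda$, and $\eta\le1$. Lemma 4(ii) and (8) give
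$$D^p\ge\Gamma(\eta)-O(k^{-3}+n^{-b}).$$
The error term is $o(\lambda^2)$, so the claim follows from (7). □

### 5.3 Lower Bounds for Bits

Lemma 3 cannot be applied directly to a finite summary. We first show that such a summary behaves, on large multisets, like a linear map. We then split with respect to that map at every scale, and add up the information that the scales require.

**Theorem 5** *Fix $D>1$, a prime $r$ and $\eta>0$. Assume that either $rb^p(1-e^{-\eta})>D^p$, or $r=2$, $\eta\le1$ and $\Gamma(\eta)>D^p$. Then, with $\tau=(r-1)\eta$,*
$$B(n,D)\ge\frac{\ln n\,\log_2n}{2\tau}-O(\log n\,\log\log n).$$

*Proof* Consider a scheme with $B$ bits and slack at most $D$, and let $n$ be large. Put $\omega=1/\ln n$ and $s_\ell=e^{\omega\ell}\ln^2n$ for $\ell\ge0$. Let $L$ be the largest index with $s_L\le n/\ln n$. Then $L\to\infty$ and $L\le\ln^2n$. For $1\le\ell\le L$, let
$$C_\ell=(s_{\ell-1},s_\ell],\qquad y_\ell=|C_\ell|\ge\omega s_{\ell-1}\ge\ln n,\qquad W_\ell=\lfloor y_\ell/L^2\rfloor .$$
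We identify a non-negative vector $u\in\mathbb Z^L$ with the multiset that has $u_\ell$ copies of $f(s_\ell)$. These values lie in the admitted range. We write $\Psi_u(z)=\sum_\ell u_\ell\,\psi_z(f(s_\ell))$ also for real vectors $u$. By (3), $\Psi_y\le1$. Inequalities between vectors are meant coordinatewise.

Let $Q=\{u\in\mathbb Z^L:0\le u\le W\}$. A *collision* is a difference $u''-u'$ with $u',u''\in Q$ and $F(u')=F(u'')$. Let $V\subseteq\mathbb R^L$ be the span of all collisions.

*Step 1: if $0\le y'\le ry$ and $y'-y\in V$, then $\Psi_{y'}\le D^p+o(1)$, uniformly in $y'$.*

Suppose that $u\ge W$ is an integer vector and $v=u''-u'$ is a collision. Write $u=(u-u')+u'$ and $u+v=(u-u')+u''$. Definition 1 then gives $F(u)=F(u+v)$, provided both multisets have at most $n$ elements.

The negative of a collision is a collision. We can therefore write $y'-y=\sum_jc_jv^j$ with at most $L$ collisions $v^j$ and coefficients $c_j\ge0$. Start from
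$$u^0=\lceil y\rceil+(L+1)W\le(1+o(1))\,y,$$
and follow $u^0+\sum_j\lfloor\theta c_j\rfloor v^j$ as $\theta$ goes from 0 to 1. Simultaneous jumps are performed one at a time, so each step adds one collision.

Every vector on this path differs from some $u^0+\theta(y'-y)$ by at most $LW$. It therefore lies between $(1-\theta)y+\theta y'+W$ and $(r+o(1))y$. In particular, it is at least $W$ and has at most $n$ elements. So $F$ is constant along the path.

The last vector $u^1$ satisfies $u^1\ge y'$. By (1) and Lemma 1(i),
$$\Psi_{y'}\le oe^*(u^1)^p\le D^p\,oe^*(u^0)^p\le D^p+o(1).$$

*Step 2: many directions are independent modulo $V$.*

Let $e_1,\dots,e_L$ be the unit vectors. Let $\rho_\ell$ be the dimension of the span of $e_\ell,\dots,e_L$ in $\mathbb R^L/V$, with $\rho_{L+1}=0$. Fix $\ell\le L$ with $s_{\ell-1}\ge\ln^3n$. Apply Lemma 3 to $(s_{\ell-1},s_L]$ and
$$H(A)=\sum_{j\ge\ell}|A\cap C_j|\,e_j \bmod V .$$
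This yields sets $A_1,\dots,A_r$ made of at most $(r-1)\rho_\ell+1$ intervals.

Let $w_i$ equal $1/r$ on $(s_0,s_{\ell-1}]$ and $1_{A_i}$ on $(s_{\ell-1},s_L]$. Put $y^i_j=r\int_{C_j}w_i$. The vectors $y^1,\dots,y^r$ are congruent modulo $V$, and their average is $y$. Step 1 therefore applies to each of them. On $C_j$ we have $f\le e^{a\omega}f(s_j)$, so (2) gives
$$r\int_{s_0}^{s_L}w_i\,\psi_z(f)\le e^{\omega}\,\Psi_{y^i}(e^{-a\omega}z)\le D^p+o(1).$$
The split is thus $(D^p+o(1))$-balanced, uniformly in $\ell$. Each of its runs starts at some $s\ge s_0\ln n$. By Lemma 4 and the assumption on $\eta$, it has no run of length $\eta$. Hence $((r-1)\rho_\ell+1)\,\eta\ge\ln(s_L/s_{\ell-1})$, and so
$$\rho_\ell\ge\frac{\ln(s_L/s_{\ell-1})}{\tau}-1. \tag{9}$$

*Step 3: counting summaries.*

Let $K=\lfloor(\ln n-5\ln\ln n)/\tau\rfloor$ and $1\le i\le K$. The largest $\ell$ with $s_{\ell-1}\le s_Le^{-\tau(i+1)}$ satisfies $s_{\ell-1}\ge\ln^3n$, and (9) gives $\rho_\ell\ge i$. So $\ell_i=\max\{\ell:\rho_\ell\ge i\}$ exists, and $s_{\ell_i}>s_Le^{-\tau(i+1)}$. It follows that
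$$\ln(W_{\ell_i}+1)\ge\ln(y_{\ell_i}/L^2)\ge\ln n-\tau i-O(\ln\ln n).$$

When $\ell$ decreases by one, $\rho_\ell$ increases by at most one. Hence the indices $\ell_i$ are distinct, and $e_{\ell_1},\dots,e_{\ell_K}$ are independent modulo $V$. No non-zero collision is supported on these coordinates. All vectors of $Q$ supported on them thus have different summaries, and
$$B\ln2\ge\sum_{i=1}^K\ln(W_{\ell_i}+1)\ge\frac{\ln^2n}{2\tau}-O(\ln n\,\ln\ln n).\qquad\square$$

## 6 Summary: Node Size and Tightness

We now combine the constructions with the lower bounds.

**Theorem 6** *Fix $0<a<1$. Let $1\le k=n^{o(1)}$ and $\lambda=(\ln n)/k$. As $n\to\infty$, the best slack with $k$ continuous fields satisfies*
$$D_k(n)=\begin{cases}(1+o(1))\,(1-a)\,\lambda^a&\text{if }\lambda\to\infty,\\[1mm] 1+(1+o(1))\,\dfrac{a(1-a)}8\,\lambda^2&\text{if }\lambda\to0.\end{cases}$$
*Both values are attained with additive fields. Without a condition on $\lambda$, we have $D_k(n)-1=\Theta(\min(\lambda^2,\lambda^a))$.*

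*Proof* For $\lambda\to\infty$, combine (6) with Theorem 4(i).

For $\lambda\to0$, use (5) with $\beta=0$ and $\gamma=(\ln n+(3/b)\ln k)/k=(1+o(1))\lambda$. By (4),
$$D_k(n)^p\le\kappa(\gamma)\big(1+O(k^{-3})\big)=1+(1+o(1))\,b\lambda^2/8 .$$
This matches Theorem 4(ii). Taking the power $a$ gives the claim.

For the last statement, we pass to subsequences. It remains to treat the case in which $\lambda$ is bounded above and away from zero. Then $D_k(n)$ is bounded by (6). Adding fields cannot increase $D_k(n)$, so Theorem 4(ii), with $\lambda$ close to a small positive constant, bounds it away from 1. □

In particular, the one-field estimate of Theorem 1 is asymptotically the best one-field estimate. No constant number of continuous fields achieves bounded slack.

**Theorem 7** *Fix $0<a<1$. For every fixed $D>1$, we have $B(n,D)=\Theta(\log^2n)$. More precisely, let $c^-(D)$ and $c^+(D)$ be the lower and upper limits of $B(n,D)/(\tfrac12\ln n\,\log_2n)$ as $n\to\infty$. Then*
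$$\frac{(1-a)^{1/a}}{D^{1/a}}\ \le\ c^-(D)\ \le\ c^+(D)\ \le\ \frac{(1-a)^{1/a}}{D^{1/a}-1},$$
*and, as $\varepsilon\to0$,*
$$c^\pm(1+\varepsilon)=(1+o(1))\sqrt{\frac{a(1-a)}{8\varepsilon}} .$$

*Proof* For the upper bound, apply Theorem 3 with $\gamma=0$ and let $\beta$ increase to $(D^p-1)/b^p$.

For the lower bound, take any $\tau>D^p/b^p$ and put $\eta=\tau/(r-1)$. As $r\to\infty$, we have $rb^p(1-e^{-\eta})\to b^p\tau>D^p$. Theorem 5 with a large prime $r$ gives $c^-(D)\ge1/\tau$.

Finally, let $D=1+\varepsilon$, so that $D^p=1+\varepsilon/a+O(\varepsilon^2)$. By (4) and (7), there are $\gamma$ and $\eta$, both equal to $(1+o(1))\sqrt{8\varepsilon/(ab)}$, with $\kappa(\gamma)<D^p<\Gamma(\eta)$. Apply Theorem 3 with $\beta=0$ and Theorem 5 with $r=2$. □

*Example 2* For the mean test ($a=1/2$) and $\beta=0$, inequality (5) reads
$$D\le\cosh(\gamma/4)\sqrt{1+4\sqrt n\,e^{-k\gamma/2}} .$$
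Table 1 lists the resulting guarantees. They hold for all target values.

**Table 1** Slack for the mean test on subgroups of at most $10^6$ instances.

| Estimate | Fields used for the estimate | Slack |
|---|---|---|
| Closed-form bounds of Lemmerich et al. (2016) | 3 | $1000$ |
| Theorem 1 | 1 | $<2.12$ |
| Theorem 2, $\beta=0$, $\gamma=2.8$ | 8 | $<1.29$ |
| Theorem 2, $\beta=0$, $\gamma=1.6$ | 16 | $<1.09$ |
| Theorem 2, $\beta=0$, $\gamma=0.5$ | 64 | $<1.01$ |

## 7 Conclusions

We asked how much pruning accuracy an FP-tree must give up for mean-based interestingness measures. The polynomial slack of the known closed-form bounds is avoidable. With a constant number of continuous fields, a factor of order $(\log n)^a$ is not. Any fixed slack above one takes $\Theta(\log^2n)$ bits per node. For very small and very large slack we obtained the leading constants, and in both regimes additive fields are asymptotically optimal among continuous fields.

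Several questions remain. For intermediate slack, our bounds differ by a constant factor. We do not know whether summaries that depend on the merge order can be smaller. Finally, more fields make each node more expensive, so the best choice of $k$ for the runtime of *SD-Map\** has to be determined experimentally.

## Appendix

*Proof of Lemma 3* We follow the standard argument (Matoušek 2003, Chapter 6). It uses Dold's theorem: there is no continuous equivariant map from a $(d-1)$-connected $\mathbb Z_r$-space to a finite free $\mathbb Z_r$-complex of dimension at most $d-1$.

The case $k=0$ is trivial, so let $d=(r-1)k\ge1$. Consider the divisions of $J$ into $d+1$ consecutive, possibly empty intervals, with each non-empty interval labeled by an element of $\mathbb Z_r$. They form the join of $d+1$ copies of $\mathbb Z_r$, which is $(d-1)$-connected.

Let $A_i$ be the union of the intervals with label $i$, and let $\bar H$ be the average of the values $H(A_i)$. The map that sends a division to $(H(A_i)-\bar H)_{i\in\mathbb Z_r}$ is continuous and commutes with cyclic shifts of the labels. Its values lie in the $d$-dimensional space of $r$-tuples with sum zero. Since $r$ is prime, $\mathbb Z_r$ acts freely on the unit sphere of this space. If the map had no zero, normalizing it would contradict Dold's theorem. A zero is the required division. □

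*Proof of Lemma 4* We may assume that the run belongs to $w_1$.

(i) Let $z=f(se^\eta)$. On the run, $\psi_z(f)\ge z^p=b^p/(se^\eta)$. The run has measure $s(e^\eta-1)$, which gives the claim.

(ii) We use a second difference, as in the proof of Landau's inequality for derivatives. Since $(1+\delta)/(1-\delta)=e^{a\eta}$, the values of $f$ on the run fill an interval $(t(1-\delta),t(1+\delta))$. Put $z=t/b\le s^{-a}$ and $\xi=p(s_0/s)^b$, and let
$$g_i(u)=2\int_{s_0}^Nw_i\,\psi_u(f).$$
The function $\psi_z(f)$ vanishes to the right of the run. By (2) and (3),
$$g_1(z)+g_2(z)=2-2\int_0^{s_0}\psi_z(f)\ge2-2pz^{p-1}s_0^{\,b}\ge2-2\xi .$$
Hence $g_1(z)\ge2-2\xi-\Delta$.

Let $z_\pm=z(1\pm2\delta)$ and $c_\pm=(1\pm2\delta)^{1-p}$. For all $x$,
$$c_-\psi_{z_-}(x)-2\psi_z(x)+c_+\psi_{z_+}(x)=pz^{p-1}\big(2\delta t-|x-t|\big)_+\ \ge0 .$$
We put $x=f$, integrate against $2w_1$, and keep only the run on the right-hand side. The substitution $f=t(1+v)$ has Jacobian $pz^{-p}(1+v)^{-p-1}$, so
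$$c_-g_1(z_-)-2g_1(z)+c_+g_1(z_+)\ge2p(p-1)\int_{-\delta}^{\delta}\frac{2\delta-|v|}{(1+v)^{p+1}}\,dv\ge6p(p-1)\delta^2 .$$
The last step uses $(1+v)^{-p-1}+(1-v)^{-p-1}\ge2$.

Inserting $g_1(z_\pm)\le\Delta$ and the lower bound on $g_1(z)$ gives
$$(2+c_-+c_+)\,\Delta\ge4+6p(p-1)\delta^2-4\xi .$$
Since $c_-+c_+\ge2$, it follows that $\Delta\ge\Gamma(\eta)-\xi$. □
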